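\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\Mc{\mathcal{M}}
\def\Lc{\mathcal{L}}
\def\Hc{\mathcal{H}}
\def\Fc{\mathcal{F}}
\def\Sbf{\mathbf{S}}
\def\Dbf{\mathbf{D}}
\def\eps{\varepsilon}
\def\Aff{\mathrm{Aff}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}

\title{Quantitative local structure of multi-dimensional martingale transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

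\begin{document}
\maketitle

\begin{abstract}
De March proved that the conditional distributions of an optimal martingale coupling in $\R^d$ live on sets where the gradient $c_x(x,\cdot)$ of the cost is affine, provided that the first marginal has absolutely continuous conditional laws on the irreducible components. We strengthen this statement to an inequality valid for every martingale coupling. Let the first marginal have bounded support and bounded density, and let the cost be Lipschitz and semiconvex in $x$. Then the mean distance from $c_x(x,\cdot)$ to the affine maps, measured along the directions in which mass moves, is at most a constant times the square root of the optimality gap. The constant does not depend on the second marginal, and nothing is assumed on the components. The exponent $1/2$ is optimal for every smooth cost for which the statement is not trivial.

With a smaller exponent, the inequality extends to a class of singular first marginals. For exact optimizers, we also show that it suffices that the conditional laws on the components vanish on $C^1$ hypersurfaces. For irreducible marginals this condition cannot be weakened.

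\medskip
\noindent{\bf Key words.} Martingale optimal transport, local structure, stability, singular marginals, Macbeath regions.
\end{abstract}

\section{Introduction}

Martingale optimal transport maximizes the expectation of a cost $c(X,Y)$ over all one-step martingales with prescribed laws $X\sim\mu$ and $Y\sim\nu$. It comes from the model-free pricing of derivatives, see Beiglb\"ock, Henry-Labord\`ere \& Penkner \cite{BHP} and Galichon, Henry-Labord\`ere \& Touzi \cite{GHT}. A basic question is where an optimizer sends the mass that starts at a given point $x$. On the line it was answered for important classes of costs by Beiglb\"ock \& Juillet \cite{BJ} and Henry-Labord\`ere \& Touzi \cite{HT}. In $\R^d$ it was studied for the distance cost by Ghoussoub, Kim \& Lim \cite{GKL}.

For general costs the reference result is the structure theorem of De March \cite[Theorem 2.2]{DM}. Its first part gives affine maps $A_x$ such that every optimizer is concentrated on the solutions of
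\begin{equation}\label{eq:structure}
c_x(x,y)=A_x(y).
\end{equation}
Its second part realizes nondegenerate sets of solutions as conditional supports of optimizers. The proof of the first part applies Rademacher's theorem to the dual optimizers of \cite{DMdual} on each irreducible component of De March \& Touzi \cite{DT}. It therefore assumes that the conditional laws of $\mu$ on these components are absolutely continuous. This is a joint condition on $\mu$ and $\nu$, and it is delicate because of the Nikodym sets of \cite{AKP}. The argument also gives no information on a coupling that is only close to optimal, such as a solution of a regularized problem.

We improve the first part of this theorem in three ways.

First, we show that \eqref{eq:structure} is the zero-gap case of an inequality that holds for all martingale couplings (Theorem \ref{thm:main}). For a bounded density and a semiconvex cost, it reads
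\[
\text{mean defect of $\P$ in \eqref{eq:structure}}\ \le\ C\,\sqrt{\text{optimality gap of }\P},
\]
with one constant $C$ for all $\nu$. The square root cannot be improved, for any smooth cost for which \eqref{eq:structure} is a real constraint.

Second, the only hypothesis on the marginals concerns $\mu$ alone, and it allows singular measures. For instance, the inequality holds with a smaller exponent when $\mu$ is rotation invariant and its radius has the Cantor distribution. For this $\mu$, equation \eqref{eq:structure} holds whatever $\nu$ is.

Third, in the componentwise setting of \cite{DM}, we replace absolute continuity by the condition that $C^1$ hypersurfaces have no mass (Theorem \ref{thm:exact}). For irreducible marginals this is the exact condition on $\mu$ (Theorem \ref{thm:sharp}).

In classical transport, error bounds in terms of the optimality gap are well developed, see Li \& Nochetto \cite{LN}, Ford \cite{Ford} and Ruan \cite{Ruan}. As in \cite{Ruan}, we balance the gap against the mass lying near the singularities of a monotone map. The martingale case has a further difficulty: the dual variables obey no a priori bound, and the problem is unstable under perturbation of the marginals when $d\ge2$, by Br\"uckerhoff \& Juillet \cite{BrJ}. Mattesini \& Wiesel \cite{MW} recover continuity of the value under a uniform irreducibility condition. Our estimate concerns the structure of couplings with fixed marginals, and it needs no irreducibility.

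Several ideas in the proofs are borrowed. We attach to an almost optimal dual triple a convex function, as Beiglb\"ock, Nutz \& Touzi \cite{BNT} do on the line. We then cover the support of $\mu$ by the Macbeath regions \cite{Mac} of this function, following the covering argument of Ewald, Larman \& Rogers \cite{ELR}. On each region the martingale multiplier has bounded oscillation in suitable affine coordinates, and this replaces the missing a priori bound. A related qualitative result, on the exact faces of a convex function, is due to Caravenna \& Daneri \cite{CD}. The hypersurface condition is modelled on the results of Gangbo \& McCann \cite{GM} and Gigli \cite{Gigli} in classical transport, and on Zaj\'\i\v{c}ek's theorem \cite{Zaj} on monotone operators.

Section \ref{sect:main} states the results: the inequality in Subsection \ref{ss:main}, the exact structure in Subsection \ref{ss:exact}, and the lower bounds in Subsection \ref{ss:sharp}. Section \ref{sect:proofs} gives the proofs.

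\medskip
\noindent{\bf Notation}\quad We write $(X,Y)$ for the coordinates on $\R^d\times\R^d$, and $m[f]$ for $\int f\,dm$. The set of affine maps of $\R^d$ to itself is $\Aff_d$. The $k$-dimensional Lebesgue measure is $\Lc^k$, with $\Lc^0$ the counting measure. We set $\varphi\oplus\psi:=\varphi(X)+\psi(Y)$ and $h^\otimes:=h(X)\cdot(Y-X)$. A vector $p$ is a subgradient of $f$ at $x$ if $f(x')\ge f(x)+p\cdot(x'-x)+o(|x'-x|)$. A $C^1$ hypersurface of an affine space is a set $\{G=0,\ \nabla G\neq0\}$, where $G$ is a $C^1$ function on that space.

\medskip
\noindent{\bf The martingale optimal transport problem}\quad Let $\mu,\nu$ be probability measures on $\R^d$ with finite first moments and in convex order. Let $\Mc(\mu,\nu)$ be the set of their couplings $\P=\mu(dx)\P_x(dy)$ such that $\P_x$ has barycenter $x$ for $\mu$-a.e.\ $x$. The cost $c$ is a real Borel function, integrable under each $\P\in\Mc(\mu,\nu)$. The value, assumed finite, and the gap of $\P$ are
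\[
\Sbf_{\mu,\nu}(c):=\sup_{\P\in\Mc(\mu,\nu)}\P[c],\qquad g(\P):=\Sbf_{\mu,\nu}(c)-\P[c].
\]
We use two known results. The first is the duality theorem of Zaev \cite[Theorem 2.1]{Zaev}. Suppose that
\begin{equation}\label{eq:CL}
c\text{ is continuous and }|c|\le f_1\oplus f_2\text{ for some continuous }f_1\in L^1(\mu),\ f_2\in L^1(\nu).
\end{equation}
Then $\Sbf_{\mu,\nu}(c)$ is the infimum of $\mu[\varphi]+\nu[\psi]$ over continuous $\varphi\in L^1(\mu)$, $\psi\in L^1(\nu)$ and bounded continuous $h$ such that $\varphi\oplus\psi+h^\otimes\ge c$ everywhere.

The second is the irreducible paving \cite[Theorem 2.1]{DT}. There is a Borel partition of $\R^d$ into relatively open convex sets $I(x)\ni x$ with the following properties. Every $\P\in\Mc(\mu,\nu)$ satisfies $\supp\P_x\subset\cl I(x)$ for $\mu$-a.e.\ $x$. Some $\hat\P\in\Mc(\mu,\nu)$ satisfies $\cl\conv\supp\hat\P_x=\cl I(x)$ for $\mu$-a.e.\ $x$. We write $\mu=\int\mu_I\,\eta(dI)$ for the disintegration along this partition, and $\pi_x$ for the orthogonal projection on $V_x:=\aff I(x)-x$.

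\section{Main results}\label{sect:main}

\subsection{Main structure theorem}\label{ss:main}

Throughout, $c_x:\R^d\times\R^d\to\R^d$ is a Borel map that selects a subgradient of $c$ in the first variable, in the sense specified in each statement. For a differentiable cost it is the partial gradient.

Equation \eqref{eq:structure} can only hold along directions in which mass is able to move, see Remark \ref{rmk:proj}. We let a coupling $\Q\in\Mc(\mu,\nu)$ supply these directions through the seminorms
\[
|w|_{\Q,x}:=\frac{\Q_x\big[|w\cdot(Y-x)|\big]}{1\vee\Q_x\big[|Y-x|\big]}\le|w|,\qquad w\in\R^d.
\]
The kernel of this seminorm is the orthogonal complement of $\supp\Q_x-x$. In particular $|w|_{\hat\P,x}=0$ if and only if $\pi_xw=0$. The \emph{defect} of $\P\in\Mc(\mu,\nu)$ along $\Q$ is
\[
D_{\P,\Q}(x):=\inf_{A\in\Aff_d}\P_x\big[|c_x(x,Y)-A(Y)|_{\Q,x}\big],\qquad \Dbf(\P,\Q):=\mu[D_{\P,\Q}].
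\]
The infimum may be taken over maps with rational coefficients, so $D_{\P,\Q}$ is Borel.

We measure the regularity of a measure $m$ by the mass of short cylinders. For $t>0$, let $\kappa_m(t)$ be the least constant such that
\[
m\big(U+[s,s+t]e\big)\le\kappa_m(t)\,\Lc^{d-1}(U)
\]
for all unit vectors $e$, Borel sets $U\subset e^\perp$ and $s\in\R$. We set $\kappa_m(t)=\infty$ if there is no such constant.

\begin{Assumption}\label{ass:main}
There are constants $\alpha,\beta\in(0,1]$ and $R,L\ge1$ such that the following hold.

\noindent{\rm(i)} The cost satisfies \eqref{eq:CL}, and $\mu$ is concentrated on a closed ball $B$ of radius $R$.

\noindent{\rm(ii)} For all $x,x'\in B$ and $y\in\supp\nu$, we have $|c_x(x,y)|\le L$ and
\[
c(x',y)\ge c(x,y)+c_x(x,y)\cdot(x'-x)-L|x'-x|^{1+\alpha}.
\]
{\rm(iii)} $\kappa_\mu(t)\le Lt^\beta$ for all $t>0$.
\end{Assumption}

Conditions (i) and (ii) hold with $\alpha=1$ for every $C^2$ cost when the marginals have compact support. They also hold with $\alpha=1$ when $\mu$ has compact support, $\nu$ is arbitrary and $c$ is any norm of $x-y$. Condition (iii) holds with $\beta=1$ when $\mu$ has a density bounded by $L$. For $\beta<1$ it allows singular measures, see Example \ref{ex:spheres}.

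\begin{Theorem}\label{thm:main}
Under Assumption \ref{ass:main}, there is a constant $C$, depending only on $d$, $R$ and $L$, such that for all $\P,\Q\in\Mc(\mu,\nu)$,
\begin{equation}\label{eq:main}
\Dbf(\P,\Q)\le C\Big(g(\P)^{\frac{\alpha\beta}{1+\alpha}}+g(\P)^{\frac\beta3}\,g(\Q)^{\frac13}\Big).
\end{equation}
Moreover $\Dbf(\P,\P)\le C\,g(\P)^{\frac{\alpha\beta}{1+\alpha}}$. For $\alpha=\beta=1$ this is
\[
\Dbf(\P,\P)\le C\sqrt{\Sbf_{\mu,\nu}(c)-\P[c]}.
\]
\end{Theorem}

Taking $\P$ optimal and $\Q=\hat\P$ gives \eqref{eq:structure} along the whole component $I(x)$, with no hypothesis on the measures $\mu_I$. In \cite{DM} one family of affine maps serves all optimizers. This has a quantitative counterpart.

\begin{Corollary}\label{cor:common}
Suppose in addition that $c_x$ is continuous in $y$. For every $\eps>0$ and $\Q\in\Mc(\mu,\nu)$ there is a Borel family $(A_x)\subset\Aff_d$ such that all $\P\in\Mc(\mu,\nu)$ with $g(\P)\le\eps$ satisfy
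\[
\P\big[|c_x(X,Y)-A_X(Y)|_{\Q,X}\big]\le 2C\Big(\eps^{\frac{\alpha\beta}{1+\alpha}}+\eps^{\frac\beta3}g(\Q)^{\frac13}\Big).
\]
\end{Corollary}

Both statements are proved in Subsection \ref{ss:proofmain}.

\begin{Remark}\label{rmk:proj}
The seminorm cannot be replaced by the Euclidean norm. Let $X$ be uniform on $[0,1]^2$ and $Y=X+(\xi,0)$, where $\xi$ is independent of $X$ and uniform on $\{-1,0,1\}$. Every martingale coupling of these two laws has $Y_2=X_2$. So all of them are optimal for $c=x_2y_1^2$. But $\partial_{x_2}c=y_1^2$ is not affine on the three points reached from $x$. For the same reason, $c_x$ in \cite[Theorem 2.2 (i)]{DM} must be read as $\pi_xc_x$. This is the derivative used in the proof given there.
\end{Remark}

\begin{Example}\label{ex:spheres}
Let $d\ge2$, and let $\sigma$ be a probability measure on $[1,2]$ with $\sigma([r,r+t])\le Ct^s$ for all $r$ and $t>0$, where $\frac12<s<1$. The middle-thirds Cantor measure is an example, with $s=\log2/\log3$. Let $\mu$ be the rotation invariant law whose radius has law $\sigma$. It is singular when $\sigma$ is. We claim that it satisfies Assumption \ref{ass:main} (iii) with $\beta=2s-1$.

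Write $x=\xi+ze$ with $\xi\in e^\perp$. On each hemisphere, the uniform law on the sphere of radius $r\in[1,2]$ is at most $C\,d\xi/|z|$, where $z^2=r^2-|\xi|^2$. Fix $\xi$ and $z_0\ge t$. The radii $r\ge1$ for which $|z|\in[z_0,z_0+t]$ lie in an interval of length $2z_0t$. Hence
\[
\mu\big(U+[z_0,z_0+t]e\big)\le C\frac{(z_0t)^s}{z_0}\Lc^{d-1}(U)\le Ct^{2s-1}\Lc^{d-1}(U).
\]
Summing over the intervals $[2^{-k}t,2^{1-k}t]$, $k\ge0$, gives the same bound for $U+(0,2t]e$. The hyperplane $e^\perp$ is null, and the claim follows by symmetry.
\end{Example}

\subsection{Exact structure for singular marginals}\label{ss:exact}

For exact optimizers, no rates and no bounds on the supports are needed.

\begin{Theorem}\label{thm:exact}
Suppose that one of the following holds.

\noindent{\rm(a)} The cost satisfies \eqref{eq:CL}. The functions $c(\cdot,y)$, $y\in\supp\nu$, are locally Lipschitz on $\R^d$ uniformly in $y$, with subgradients $c_x(\cdot,y)$. Moreover $\mu\ll m$ for a Radon measure $m$ with $\kappa_m(t)\to0$ as $t\to0$.

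\noindent{\rm(b)} For $\eta$-a.e.\ $I$, the restrictions $c(\cdot,y)|_I$, $y\in\cl I$, are locally Lipschitz uniformly in $y$, with subgradients $c_x(\cdot,y)$. Moreover $\mu_I$ vanishes on all $C^1$ hypersurfaces of $\aff I$.

Then there is a family $(A_x)\subset\Aff_d$ such that every optimal $\P\in\Mc(\mu,\nu)$ satisfies
\begin{equation}\label{eq:exact}
\P_x\big[\pi_xc_x(x,Y)=A_x(Y)\big]=1\qquad\text{for $\mu$-a.e.\ }x.
\end{equation}
When $c_x(x,\cdot)$ is continuous, the equation holds on all of $\supp\P_x$.
\end{Theorem}

The proof is in Subsection \ref{ss:proofexact}. The condition on the marginals in (a) involves only $\mu$. It holds for every measure that is absolutely continuous with respect to $\Lc^d$, or with respect to a measure of Example \ref{ex:spheres}. Case (b) is the setting of \cite[Assumption 2.1]{DM}, with the absolute continuity of $\mu_I$ weakened. For example, it is enough that $\mu_I$ vanish on sets of Hausdorff dimension at most $\dim I-1$.

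\begin{Remark}
In \cite{DM} the cost is upper semi-analytic, and it need only be integrable after a term $\gamma^\otimes$ is subtracted. The proof of (b) applies to such costs as well. It uses only the universal measurability of $c$ and $c_x$, and $\gamma$ can be added to the multipliers $h_n$ constructed there.
\end{Remark}

\subsection{Sharpness of the rate and of the assumptions}\label{ss:sharp}

If $c_x(x,\cdot)$ is affine for every $x$, then all defects vanish. For every other smooth cost, the square root rate is attained.

\begin{Theorem}\label{thm:sharp}
{\rm(i)} Let $c$ be $C^2$, and suppose that $c_x(x_0,\cdot)$ is not affine for some $x_0$. Then there are a uniform law $\mu$ on a ball, a law $\nu$ on $d+2$ points, a constant $c_0>0$ and couplings $\P^t\in\Mc(\mu,\nu)$ such that $0<g(\P^t)\to0$ as $t\to0$ and
\[
\Dbf(\P^t,\P^t)\ge c_0\sqrt{g(\P^t)}.
\]
{\rm(ii)} For $\beta=1$ and every $\alpha\in(0,1]$, the exponent $\frac\alpha{1+\alpha}$ in the bound on $\Dbf(\P,\P)$ in Theorem \ref{thm:main} cannot be increased.

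\noindent{\rm(iii)} Let $\mu$ have compact support and charge a $C^1$ hypersurface of $\R^d$. Then there are a $C^1$ cost and a law $\nu$ on $d+2$ points such that $\mu$ is carried by a single component, of dimension $d$, and some optimizer satisfies \eqref{eq:exact} for no family $(A_x)$.
\end{Theorem}

The proof is in Subsection \ref{ss:proofsharp}. Together with Theorem \ref{thm:exact} (b), part (iii) gives a characterization. A compactly supported $\mu$ vanishes on $C^1$ hypersurfaces if and only if \eqref{eq:exact} holds for all $C^1$ costs and all compactly supported $\nu$ for which $\mu$ is carried by one $d$-dimensional component. We do not know whether the second term of \eqref{eq:main}, or the exponent for $\beta<1$, is optimal.

\section{Proofs of the main results}\label{sect:proofs}

For each coupling in use, we discard the $\mu$-null set of $x$ where the kernel fails to have barycenter $x$ or to be concentrated on $\supp\nu\cap\cl I(x)$.

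\subsection{A two-point inequality}

Fix $\P\in\Mc(\mu,\nu)$. At points $x$ where $c_x(x,\cdot)$ is $\P_x$-integrable, put $\bar p(x):=\P_x[c_x(x,Y)]$. Let $\Fc_x$ be the set of Borel functions $f$ with $|f|\le1$, $\P_x[f]=0$ and $\P_x[f(Y)Y]=0$. By the duality between $L^1(\P_x)$ and $L^\infty(\P_x)$,
\[
N_x(v):=\inf_{l}\P_x\big[|c_x(x,Y)\cdot v-l(Y)|\big]=\max_{f\in\Fc_x}\P_x\big[f(Y)\,c_x(x,Y)\big]\cdot v,
\]
where $l$ runs over the real affine functions. This is a seminorm in $v\in\R^d$, and it is Borel in $x$.

Given a triple $(\varphi,\psi,h)$, put $\ell_x(y):=\varphi(x)+h(x)\cdot(y-x)$ and $F:=\varphi\oplus\psi+h^\otimes-c$. Then
\begin{equation}\label{eq:diff}
\ell_{x'}-\ell_x=F(x',\cdot)-F(x,\cdot)+c(x',\cdot)-c(x,\cdot).
\end{equation}
Define the error $e:=e_F+e_c$ by
\begin{align*}
e_F(x,x')&:=\P_x\big[F(x,Y)^++F(x',Y)^-\big],\\
e_c(x,x')&:=\P_x\big[\big(c(x,Y)+c_x(x,Y)\cdot(x'-x)-c(x',Y)\big)^+\big].
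\end{align*}

\begin{Lemma}\label{lem:two}
For any two such points $x,x'$,
\[
N_x(x'-x)+N_{x'}(x'-x)\le\big((\bar p-h)(x')-(\bar p-h)(x)\big)\cdot(x'-x)+2e(x,x')+2e(x',x).
\]
\end{Lemma}

\begin{proof}
For $f\in\Fc_x$, the probability measure $(1+f)\P_x$ has barycenter $x$ and is at most $2\P_x$. Integrate \eqref{eq:diff} against it and maximize over $f$. This gives
\[
(\ell_{x'}-\ell_x)(x)\ge\bar p(x)\cdot(x'-x)+N_x(x'-x)-2e(x,x').
\]
Exchange $x$ and $x'$ and add the two inequalities. The left sides add up to $-(h(x')-h(x))\cdot(x'-x)$.
\end{proof}

Thus $\bar p-h$ is almost monotone, and a defect at $x$ forces it to jump at $x$. To bound the total defect we need sets on which the oscillation of $h$ is controlled.

\subsection{Covering by Macbeath regions}

For a convex function $u:\R^d\to\R$ and $H>0$, put
\[
M(x):=\big\{v\in\R^d:\ |v|\le1,\ u(x+v)+u(x-v)-2u(x)\le H\big\}.
\]
This is a compact, convex and symmetric neighborhood of $0$. The next lemma adapts the covering argument of \cite{ELR}. Its constants do not depend on $u$ or $H$.

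\begin{Lemma}\label{lem:cover}
Let $B$ be a closed ball of radius $R$. There are finitely many points $x_j\in B$ such that, with $M_j:=M(x_j)$ and $B_j:=x_j+\frac18M_j$:

\noindent{\rm(i)} the sets $B_j$ cover $B$, and $M(x)\subset4M_j$ for $x\in B_j$;

\noindent{\rm(ii)} $\sum_j\Lc^d(M_j)\le C(d,R)$;

\noindent{\rm(iii)} each $M_j$ contains a basis $v_{j1},\dots,v_{jd}$ of $\R^d$ such that $M_j\subset\sum_i[-1,1]v_{ji}$, and the projection of $M_j$ on $v_{ji}^\perp$ has measure at most $d!\,\Lc^d(M_j)/|v_{ji}|$.
\end{Lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:mac1}
x'\in x+\tfrac12M(x)\quad\Longrightarrow\quad\tfrac14M(x)\subset M(x').
\end{equation}
After subtracting a supporting affine function, we may assume that $u\ge0=u(x)$. Then $u\le H$ on $x+M(x)$. For $v\in\frac12M(x)$ the points $x'\pm v$ lie in this set, so $u(x'+v)+u(x'-v)-2u(x')\le2H$. The left side is convex in $v$ and vanishes at $0$. Hence $v/2\in M(x')$, which proves \eqref{eq:mac1}.

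If $x'\in x+\frac18M(x)$, then \eqref{eq:mac1} gives $x\in x'+\frac12M(x')$. So \eqref{eq:mac1} also applies with the points exchanged, and
\begin{equation}\label{eq:mac2}
x'\in x+\tfrac18M(x)\quad\Longrightarrow\quad\tfrac14M(x)\subset M(x')\subset4M(x).
\end{equation}

Choose a maximal family of points $x_j\in B$ such that the sets $x_j+\frac1{136}M_j$ are disjoint. These sets lie in a ball of radius $R+1$, which gives (ii). Since $u$ is locally Lipschitz, the sets $M(x)$, $x\in B$, contain a common ball. So the family is finite.

Let $x\in B$. By maximality, $x+\frac1{136}M(x)$ meets some $x_j+\frac1{136}M_j$ at a point $z$. By \eqref{eq:mac2}, $M(x)\subset4M(z)\subset16M_j$. Hence $x-x_j\in\frac{17}{136}M_j=\frac18M_j$. Together with \eqref{eq:mac2}, this proves (i).

For (iii), choose $v_{j1},\dots,v_{jd}\in M_j$ to maximize $\Delta:=|\det(v_{j1},\dots,v_{jd})|$. The inclusion follows from Cramer's rule. So the projection has measure at most $2^{d-1}\Delta/|v_{ji}|$. On the other hand, $M_j$ contains the convex hull of the $\pm v_{ji}$, which has volume $2^d\Delta/d!$.
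\end{proof}

The regularity of $\mu$ enters through the following lemma.

\begin{Lemma}\label{lem:slice}
Let $\kappa_m(t)<\infty$. Suppose that a Borel set $W$ meets each line parallel to a unit vector $e$ in a set of diameter at most $t$, and projects into a Borel set $U\subset e^\perp$. Then $m(W)\le2\kappa_m(t)\Lc^{d-1}(U)$. Moreover $\kappa_m(t)/t\le2\kappa_m(s)/s$ for $0<s\le t$.
\end{Lemma}

\begin{proof}
For $k\in\mathbb Z$, let $W_k:=W\cap\{kt\le x\cdot e<(k+1)t\}$, and let $U_k$ be its projection on $e^\perp$. The set $U_k$ is analytic, hence contained in a Borel set of the same Lebesgue measure. So $m(W_k)\le\kappa_m(t)\Lc^{d-1}(U_k)$. Each point of $U$ lies in at most two of the $U_k$, and the first claim follows. The second follows by covering an interval of length $t$ with $\lceil t/s\rceil\le2t/s$ intervals of length $s$.
\end{proof}

\subsection{Proof of the main structure theorem}\label{ss:proofmain}

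We prove a local estimate with free parameters. It yields both Theorem \ref{thm:main} and Theorem \ref{thm:exact} (a).

\begin{Proposition}\label{prop:local}
Let $c$ satisfy \eqref{eq:CL}, and let $B$ be a closed ball of radius $R$. Suppose that, for all $y\in\supp\nu$, the function $c(\cdot,y)$ is $L$-Lipschitz on $B$ and $|c_x(\cdot,y)|\le L$ on $B$. For $K\ge0$ and $(x,y)\in B\times\supp\nu$, let $r_K(x,y)$ be the least $r\ge0$ such that
\[
c(x',y)\ge c(x,y)+c_x(x,y)\cdot(x'-x)-r|x'-x|-K|x'-x|^2\quad\text{for all }x'\in B.
\]
Let $E\subset B$ be Borel, and put $\kappa:=\kappa_{\mu|_E}$. Then for all $\P,\Q\in\Mc(\mu,\nu)$, all $a,\tau>0$ and all $\Lambda\ge1$,
\begin{equation}\label{eq:local}
\int_ED_{\P,\Q}\,d\mu\le C\Big(\frac{g(\P)}\tau+\frac{g(\Q)}\Lambda+a+\P\big[\mathbf 1_E(X)\,r_K\big]+(\Lambda+K)\frac{\kappa(a\tau)}a\Big),
\end{equation}
where $C$ depends only on $d$, $R$ and $L$.
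\end{Proposition}

\begin{proof}
The function $r_K$ is at most $2L$. It is Borel, since $x'$ may be restricted to a countable dense set. We may assume that $\kappa$ is finite.

\medskip\noindent\underline{Step 1: a convex function.} Fix $\eps>0$. By duality there is a continuous triple $(\varphi,\psi,h)$, with $h$ bounded, such that $F\ge0$ and $\mu[\varphi]+\nu[\psi]\le\Sbf_{\mu,\nu}(c)+\eps$. Put $F_\P(x):=\P_x[F(x,Y)]$, and define $F_\Q$ in the same way. Then
\[
\mu[F_\P]\le g(\P)+\eps,\qquad\mu[F_\Q]\le g(\Q)+\eps.
\]
Let $E':=E\cap\{F_\Q\le\Lambda\}$. Since $D_{\P,\Q}\le L$ on $E$, Markov's inequality gives
\begin{equation}\label{eq:markov}
\int_{E\setminus E'}D_{\P,\Q}\,d\mu\le L\,\frac{g(\Q)+\eps}\Lambda.
\end{equation}
The function $u:=\sup_{x\in B}(-\ell_x)$ is finite and convex on $\R^d$, and $u+\ell_x\ge0$ for $x\in B$. By \eqref{eq:diff} and $F\ge0$, we also have $u+\ell_x\le F(x,\cdot)+2RL$ on $\supp\nu$. With $H:=2(\Lambda+2RL)$, Jensen's inequality gives
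\begin{equation}\label{eq:level}
0\le(u+\ell_x)(x)\le\Q_x[u+\ell_x]\le H/2\qquad\text{for }x\in E'.
\end{equation}
Apply Lemma \ref{lem:cover} to $u$ and $H$, and split $E'$ into disjoint Borel sets $E_j\subset B_j$.

\medskip\noindent\underline{Step 2: reduction to $d$ directions on $E_j$.} Let $x\in E_j$ and $w\in\R^d$. Let $f(y)$ be the sign of $w\cdot(y-x)$, and put
\[
f_0:=\tfrac12\big(f-\Q_x[f]\big),\qquad v:=\Q_x[f_0(Y)(Y-x)].
\]
Then $w\cdot v=\frac12\Q_x[|w\cdot(Y-x)|]$ and $|v|\le\Q_x[|Y-x|]$. The probability measures $(1\pm f_0)\Q_x$ have barycenters $x\pm v$. By Jensen's inequality for $u+\ell_x$ and \eqref{eq:level},
\[
u(x+v)+u(x-v)-2u(x)\le2\Q_x[u+\ell_x]\le H.
\]
Hence $v/(1\vee\Q_x[|Y-x|])\in M(x)\subset4M_j$. By Lemma \ref{lem:cover} (iii), it follows that $|w|_{\Q,x}\le8\sum_i|w\cdot v_{ji}|$. Since the $v_{ji}$ form a basis, the $d$ affine functions $A(\cdot)\cdot v_{ji}$ can be chosen independently of each other. Therefore
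\begin{equation}\label{eq:reduce}
D_{\P,\Q}(x)\le8\sum_{i=1}^dN_x(v_{ji})\qquad\text{for }x\in E_j.
\end{equation}

\medskip\noindent\underline{Step 3: the oscillation of $h$ on $E_j$.} Let $q_j\in\partial u(x_j)$ and $\tilde u(y):=u(y)-u(x_j)-q_j\cdot(y-x_j)$. Then $0\le\tilde u\le H$ on $x_j+M_j$. For $x\in E_j$ and $v\in M_j$, both $x$ and $x+v/2$ lie in this set. So by \eqref{eq:level},
\begin{align*}
0\le(u+\ell_x)(x+\tfrac v2)&=(u+\ell_x)(x)+\tilde u(x+\tfrac v2)-\tilde u(x)+\tfrac12(q_j+h(x))\cdot v\\
&\le\tfrac32H+\tfrac12(q_j+h(x))\cdot v.
\end{align*}
Since $M_j$ is symmetric,
\begin{equation}\label{eq:hbound}
|(q_j+h(x))\cdot v|\le3H\qquad\text{for }x\in E_j,\ v\in M_j.
\end{equation}

\medskip\noindent\underline{Step 4: counting jumps along lines.} Fix $j$ and $v=v_{ji}$, and recall that $|v|\le1$. Put $r(x):=\P_x[r_K(x,Y)]$ and $H':=2L+3H+K$. We claim that
\begin{equation}\label{eq:cell}
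\int_{E_j}N_x(v)\,\mu(dx)\le\int_{E_j}\Big(La+\frac{2F_\P}\tau+2r\Big)d\mu+4\,d!\,H'\,\frac{\kappa(a\tau)}a\,\Lc^d(M_j).
\end{equation}
This is clear if $|v|\le a$, because $N_x(v)\le L|v|$. Suppose that $|v|>a$. For $x\in E_j$ define
\begin{align*}
\Theta(x)&:=\big(\bar p(x)-h(x)-q_j+4K(x-x_j)\big)\cdot v,\\
n(x)&:=\big(N_x(v)-2F_\P(x)/\tau-2r(x)\big)^+.
\end{align*}
By \eqref{eq:hbound} and $|x-x_j|\le\frac18$, we have $|\Theta|+n\le H'$.

Let $x$ and $x'=x+sv$ be points of $E_j$ with $s\ge\tau$, $n(x)>0$ and $n(x')>0$. In Lemma \ref{lem:two} we have $e_F(x,x')=F_\P(x)$ and $e_c(x,x')\le r(x)s+Ks^2|v|^2$, and likewise with the points exchanged. Dividing by $s$, we get
\begin{equation}\label{eq:jump}
n(x)+n(x')\le\Theta(x')-\Theta(x).
\end{equation}
For $z\in\R$, let $W_z:=\{x\in E_j:|\Theta(x)-z|<n(x)\}$. Two points of $W_z$ cannot satisfy \eqref{eq:jump}. So $W_z$ meets each line parallel to $v$ in a set of diameter at most $\tau|v|$. By Lemma \ref{lem:slice} and Lemma \ref{lem:cover} (iii),
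\[
\mu(W_z)\le2\kappa(\tau|v|)\,\frac{d!\,\Lc^d(M_j)}{|v|}\le4\,d!\,\frac{\kappa(a\tau)}a\,\Lc^d(M_j).
\]
By Fubini's theorem, $\int_{E_j}n\,d\mu=\frac12\int_{-H'}^{H'}\mu(W_z)\,dz$. This proves \eqref{eq:cell}.

\medskip\noindent\underline{Step 5: conclusion.} Sum \eqref{eq:cell} over $i$ and $j$. Use \eqref{eq:reduce}, Lemma \ref{lem:cover} (ii) and $H'\le C(\Lambda+K)$. Adding \eqref{eq:markov} and letting $\eps\to0$ gives \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Assumption \ref{ass:main} (ii), $c(\cdot,y)$ is $L(1+2R)$-Lipschitz on $B$ for $y\in\supp\nu$. So Proposition \ref{prop:local} applies with $E=B$. Let $\gamma>g(\P)$ and
\[
b:=\gamma^{\frac{\alpha\beta}{1+\alpha}}+\gamma^{\frac\beta3}g(\Q)^{\frac13}.
\]
We show that $\Dbf(\P,\Q)\le Cb$. Since $\Dbf(\P,\Q)\le L$, we may assume that $b\le1$. Choose
\[
a:=b,\qquad\tau:=\gamma/b,\qquad\Lambda:=1+g(\Q)/b,\qquad K:=Lb^{1-1/\alpha}.
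\]
We have $Lt^\alpha\le Lb+Kt$ for all $t\ge0$, as one sees by comparing $t$ with $b^{1/\alpha}$. So $r_K\le Lb$, and each of the first four terms in \eqref{eq:local} is at most $Lb$. The last term is at most $L(\Lambda+K)\gamma^\beta/b$. This is at most $L(2+L)b$, because $\gamma^\beta\le b^{1+1/\alpha}\le b^2$ and $\gamma^\beta g(\Q)\le b^3$. Letting $\gamma\downarrow g(\P)$ proves \eqref{eq:main}.

On $B\times\supp\nu$, the cost differs from a function of $y$ by at most $RL(1+2R)$. So all gaps are at most $2RL(1+2R)$. Since $\frac{1+\beta}3\ge\frac\beta2\ge\frac{\alpha\beta}{1+\alpha}$, the bound on $\Dbf(\P,\P)$ follows from \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:common}]
Let $\Phi(\P,A)$ be the left side of the stated inequality, for $A$ a bounded Borel map from $\R^d$ to $\Aff_d$. It is convex in $A$ and affine in $\P$. Selecting among the rational affine maps shows that $\inf_A\Phi(\P,A)=\Dbf(\P,\Q)$.

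The integrand of $\Phi$ is Borel in $x$, continuous in $y$ and of linear growth, and the marginals are fixed. So $\Phi(\cdot,A)$ is weakly continuous, by the Scorza-Dragoni theorem. By \eqref{eq:CL}, the set $\{g\le\eps\}$ is convex and weakly compact. The minimax theorem gives
\[
\inf_A\max_{g(\P)\le\eps}\Phi(\P,A)=\max_{g(\P)\le\eps}\Dbf(\P,\Q),
\]
and we conclude by Theorem \ref{thm:main}.
\end{proof}

\subsection{Proof of the exact structure}\label{ss:proofexact}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Put $\Q:=\hat\P$. Finite-dimensional subspaces of $L^1(\P_x)$ are closed. Hence the following three properties of a point $x$ are equivalent: $D_{\P,\Q}(x)=0$; $N_x=0$ on $V_x$; and $\pi_xc_x(x,\cdot)$ agrees $\P_x$-a.s.\ with an affine map.

It suffices to prove these properties $\mu$-a.e.\ for each optimizer separately. Indeed, if optimizers exist, a countable convex combination of them gives an optimizer $\bar\P$ that maximizes $\int\dim\aff\supp\bar\P_x\,\mu(dx)$. Let $(A_x)$ be affine maps for $\bar\P$. For any optimizer $\P$, let $(A'_x)$ be affine maps for the optimizer $\P':=\frac12(\P+\bar\P)$. Then $A_x=A'_x$ on $\aff\supp\bar\P_x$. By maximality this space equals $\aff\supp\P'_x$ for $\mu$-a.e.\ $x$. So $(A_x)$ also serves for $\P$. From now on, fix an optimizer $\P$.

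\medskip\noindent\underline{Case (a).} Apply Proposition \ref{prop:local} with $B=\{|x|\le R\}$ and $E=B\cap\{d\mu/dm\le R\}$. Then $\kappa\le R\kappa_m$. Since $g(\P)=0$, we may let $\tau\to0$, and then $a\to0$ and $\Lambda\to\infty$. This leaves
\[
\int_ED_{\P,\Q}\,d\mu\le C\,\P[\mathbf 1_E(X)\,r_K].
\]
In the definition of $r_K(x,y)$, only points with $|x'-x|\le2L/K$ matter. Since $c_x(x,y)$ is a subgradient, $r_K\to0$ pointwise as $K\to\infty$. By dominated convergence, $D_{\P,\Q}=0$ $\mu$-a.e.\ on $E$. Now let $R\to\infty$.

\medskip\noindent\underline{Case (b), Step 1: almost everywhere duality.} We replace $c_x$ by $\pi_xc_x$. Then $c_x(x,\cdot)$ is bounded on $\cl I(x)$ for $\mu$-a.e.\ $x$. Let $\Pi:=\int\mu_I\otimes\mu_I\,\eta(dI)$, which is a symmetric measure. For $\Pi$-a.e.\ $(x,x')$, the function $c(x',\cdot)-c(x,\cdot)$ is bounded on $\cl I(x)$. Hence
\[
J(x,x'):=1+|x'|+(\P_x+\Q_x)\big[|Y|+|c(x',Y)|\big]
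\]
is finite $\Pi$-a.e. Define a finite measure $\varrho$ on $\R^d\times\R^d$ by
\[
\varrho[f]:=(\P+\Q)[f]+\int\frac{(\P_x+\Q_x)[f(x',Y)]}{J(x,x')}\,\Pi(dx,dx').
\]
Then $X$, $Y$ and $c$ are $\varrho$-integrable. Let $\Hc\subset L^1(\varrho)$ be the space of all $\varphi\oplus\psi+h^\otimes$ with $\varphi,\psi,h$ bounded and Borel. On $L^1(\varrho)$ consider the nonnegative sublinear functionals
\[
\Psi(f):=\P[f^+]+\varrho[f^-],\qquad\Psi_0(f):=\inf_{s\in\Hc}\Psi(f+s).
\]
By the Hahn--Banach theorem there is a linear functional $\xi\le\Psi_0$ with $\xi(-c)=\Psi_0(-c)$. Since $\xi\le\Psi$, it is a signed measure with bounded density with respect to $\varrho$, and $\xi\le\P$ as measures. It also vanishes on $\Hc$. So $\P-\xi\in\Mc(\mu,\nu)$, and the optimality of $\P$ gives $\xi(-c)\le0$. Thus $\Psi_0(-c)=0$. We obtain functions
\[
F_n=\varphi_n\oplus\psi_n+h_n^\otimes-c\qquad\text{with}\qquad\Psi(F_n)\le2^{-n},\quad n\ge1.
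\]

Since $\Q[F_n]=\P[F_n]+g(\Q)$, we have $\Q[F_n^+]\le g(\Q)+1$. A nonnegative sequence that is bounded in $L^1$ has convex combinations of its tails that converge a.e.\ to a finite limit \cite[Lemma A1.1]{DS}. We apply this to the functions $x\mapsto\Q_x[F_n(x,Y)^+]$, and replace the $F_n$ by the same combinations. The bound on $\Psi(F_n)$ is preserved, and it is summable. Hence, for $\Pi$-a.e.\ $(x,x')$,
\begin{equation}\label{eq:ae}
e_{F_n}(x,x')\to0,\qquad\sup_n\Q_x\big[F_n(x,Y)^++F_n(x',Y)^-\big]<\infty.
\end{equation}
The same holds with $x$ and $x'$ exchanged.

\medskip\noindent\underline{Step 2: a multiplier on each component.} For $\eta$-a.e.\ $I$, the properties above hold $\mu_I\otimes\mu_I$-a.e. Fix such an $I$ that also satisfies (b). Let $V$ be the direction space of $\aff I$, and $\pi$ the projection on $V$.

For a typical pair $(x,x')$, let $l_n:=\ell^n_{x'}-\ell^n_x$, where $\ell^n$ is built from $(\varphi_n,h_n)$. By \eqref{eq:diff} and \eqref{eq:ae}, the sequences $\Q_x[l_n^-]$ and $\Q_{x'}[l_n^+]$ are bounded. It follows that $(l_n)$ is bounded in the space of affine functions on $\aff I$. Otherwise, after normalization, a subsequence would converge to a nonzero affine function $l$ on $\aff I$ with $l\ge0$ on $\supp\Q_x$ and $l\le0$ on $\supp\Q_{x'}$. Both supports have closed convex hull $\cl I$. So $l=0$ on $I$, a contradiction.

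By Fubini's theorem, there is therefore a point $x_0$ such that the sequence $k_n:=\pi(h_n-h_n(x_0))$ is bounded at $\mu_I$-a.e.\ point. Apply Mazur's lemma in $L^2(\mu_I)$ to $k_n/(1+\sup_i|k_i|)$. It gives convex combinations of the tails of $(k_n)$ that converge $\mu_I$-a.e.\ to a Borel map $k$. Now write Lemma \ref{lem:two} for each $F_n$, take these combinations, and pass to the limit. For $\mu_I\otimes\mu_I$-a.e.\ $(x,x')$ we get
\begin{equation}\label{eq:limit}
N_x(x'-x)\le\big|(\bar p-k)(x')-(\bar p-k)(x)\big|\,|x'-x|+2e_c(x,x')+2e_c(x',x).
\end{equation}

\medskip\noindent\underline{Step 3: the exceptional set.} Suppose that $Z:=\{x\in I:N_x\not\equiv0\text{ on }V\}$ has positive $\mu_I$-measure. For $x\in Z$, the restriction of $N_x$ to $V$ is the support function of a symmetric compact convex subset of $V$ other than $\{0\}$. Let $w(x)$ be its lexicographic maximum in a fixed basis. Then $w$ is measurable, $w(x)\ne0$, and $|w(x)\cdot v|\le N_x(v)$ for $v\in V$. Put
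\[
\omega_t(x):=\sup\Big\{\frac{e_c(x,x')}{|x'-x|}:\ x'\in I,\ 0<|x'-x|<t\Big\}.
\]
This function is measurable, because $e_c(x,\cdot)$ is continuous on $I$. It tends to $0$ as $t\to0$, by the subgradient property, the uniform local Lipschitz bound and dominated convergence.

By the theorems of Lusin and Egorov, there is a compact set $T\subset Z$ of positive measure on which $w$ and $\bar p-k$ are continuous and $\omega_t\to0$ uniformly. We may assume that $T$ is the support of $\mu_I|_T$. By \eqref{eq:limit}, for each $\eps>0$ there is $t>0$ such that
\[
|w(x)\cdot(x'-x)|\le\eps|x'-x|
\]
for almost all $(x,x')\in T^2$ with $|x'-x|<t$. The pairs for which this fails form a relatively open null subset of $T^2$, so there are none.

This is Whitney's condition for the value $0$ and the gradient $w$ on $T$. By Whitney's extension theorem, there is $G\in C^1(\aff I)$ with $G=0$ and $\nabla G=w\ne0$ on $T$. So $\mu_I$ charges a $C^1$ hypersurface, contrary to (b). Hence $\mu_I(Z)=0$. Integrating over $I$ gives $D_{\P,\Q}=0$ $\mu$-a.e.
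\end{proof}

\subsection{Proof of the lower bounds}\label{ss:proofsharp}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
All three parts use the same construction. Let $\mu$ have compact support in the interior of a simplex with vertices $y_0,\dots,y_d$ and barycentric coordinates $b_0,\dots,b_d$. Let $y_*\in\R^d$ be a point other than the vertices, and put
\[
\zeta:=\delta_{y_*}-\sum_ib_i(y_*)\delta_{y_i},\qquad s(x):=\min_{i:\,b_i(y_*)>0}\frac{b_i(x)}{b_i(y_*)},\qquad\tilde\mu:=s\,\mu.
\]
The measure $\zeta$ vanishes on affine functions, and $s$ is continuous and positive on $\supp\mu$. The martingale kernels carried by these $d+2$ points are exactly
\[
\P^\theta_x=\sum_ib_i(x)\delta_{y_i}+\theta(x)s(x)\,\zeta,\qquad0\le\theta\le1.
\]
Two of them give the same second marginal if and only if they have the same value of $\tilde\mu[\theta]$.

Let $c$ be $C^1$, and let $G(x)$ be $\zeta[c(x,\cdot)]$ plus any constant. For a fixed second marginal, $\P^\theta[c]$ equals $\tilde\mu[\theta G]$ up to a constant. Put $\theta^*:=\mathbf 1_{\{G>0\}}+\frac12\mathbf 1_{\{G=0\}}$, and let $\nu^*$ be the second marginal of $\P^{\theta^*}$. Then $\P^{\theta^*}$ is optimal in $\Mc(\mu,\nu^*)$, and
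\begin{equation}\label{eq:gapformula}
g(\P^\theta)=\tilde\mu\big[|\theta-\theta^*|\,|G|\big]\qquad\text{whenever }\tilde\mu[\theta]=\tilde\mu[\theta^*].
\end{equation}

Suppose that $x\in\supp\mu$ and $\theta(x)=\frac12$. Then $\P^\theta_x$ gives mass at least $b_i(x)/2$ to $y_i$, and mass $s(x)/2$ to $y_*$. These masses are bounded below, so $|\cdot|_{\P^\theta,x}$ is uniformly equivalent to the Euclidean norm. Also $\nabla G(x)=\zeta[c_x(x,\cdot)-A]$ for every $A\in\Aff_d$. Hence
\begin{equation}\label{eq:lower}
D_{\P^\theta,\P^\theta}(x)\ge c_1|\nabla G(x)|\qquad\text{where }\theta(x)=\tfrac12,
\end{equation}
with $c_1>0$ depending only on the $d+2$ points and on $\supp\mu$.

\medskip\noindent\underline{(i)} Take a simplex with $x_0$ in its interior. Since $c_x(x_0,\cdot)$ is not affine, we can choose $y_*$ so that $\nabla G(x_0)\neq0$. Normalize $G$ by $G(x_0)=0$. Let $\mu$ be uniform on a small closed ball centered at $x_0$ on which $\nabla G\ne0$, and let $\nu:=\nu^*$.

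By the implicit function theorem, the level sets of $G$ are $\mu$-null, and $\tilde\mu(0<\pm G<r)\ge c_2r$ for some $c_2>0$ and all small $r$. So for small $t>0$ there are $t_\pm\le t/c_2$ with
\[
\tilde\mu(0<G<t_+)=\tilde\mu(-t_-<G<0)=t.
\]
Let $\theta:=\frac12$ on $\{-t_-<G<t_+\}$ and $\theta:=\theta^*$ elsewhere. Then $\tilde\mu[\theta]=\tilde\mu[\theta^*]$, and we set $\P^t:=\P^\theta$. By \eqref{eq:gapformula}, $0<g(\P^t)\le t^2/c_2$. By \eqref{eq:lower}, $\Dbf(\P^t,\P^t)$ is at least a positive constant times $t$.

\medskip\noindent\underline{(ii)} Fix the points, let $\mu$ be uniform on a ball inside the simplex, and let $\nu$ be the second marginal of $\P:=\P^\theta$ with $\theta\equiv\frac12$. Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ at $y_*$ and to $0$ at the vertices. For $0<t\le1$ put
\[
c(x,y):=t^{1+\alpha}\sin(x_1/t)\,\chi(y).
\]
The gradient in $x$ is bounded by $1$ and is $\alpha$-H\"older in $x$ with constant $2$. So Assumption \ref{ass:main} holds with $\beta=1$ and with $R,L$ independent of $t$. We have $g(\P)\le2\sup|c|\le2t^{1+\alpha}$. By \eqref{eq:lower}, $\Dbf(\P,\P)\ge c_1t^\alpha\mu[|\cos(x_1/t)|]$, and the last integral tends to $2/\pi$ as $t\to0$. This excludes every exponent larger than $\frac\alpha{1+\alpha}$.

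\medskip\noindent\underline{(iii)} Let $G\in C^1(\R^d)$ satisfy $\mu(G=0,\nabla G\neq0)>0$. Choose the points and $\chi$ as above, and put $c(x,y):=G(x)\chi(y)$ and $\nu:=\nu^*$. Then $\zeta[c(x,\cdot)]=G(x)$. The constant $\theta:=\tilde\mu[\theta^*]/\tilde\mu[1]$ lies in $(0,1)$. It gives an element of $\Mc(\mu,\nu)$ whose kernels charge all $d+2$ points. So for $\mu$-a.e.\ $x$, the component $I(x)$ is the interior of their convex hull, and $\pi_x$ is the identity. By \eqref{eq:lower}, the optimizer $\P^{\theta^*}$ has positive defect on $\supp\mu\cap\{G=0,\nabla G\neq0\}$. Hence \eqref{eq:exact} fails.
\end{proof}

\end{document}
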